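# A Turán Law for Pre-Query Retention with Local Queries and Near-Linear Archives

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that will later be asked about a few facts can prepare by coding its retained state or by rewriting its archive. We determine, to first order, how much this preparation can save. The record has $N$ symbols from a fixed alphabet. Each query depends on a constant number of them, and the reader makes a constant number of adaptive probes. The archive may be any encoding with $N^{1+o(1)}$ cells of $N^{o(1)}$ bits.

For regular workloads with polynomially small overlap, uniform records and any fixed positive average error, the optimal retention is given by compressing each symbol independently and reading the raw record. For exact queries about a fixed number of vertices in a graph or uniform hypergraph, the optimal retained fraction is one minus a Turán density, and caching raw bits attains it. On graphs this fraction is always zero or the reciprocal of an integer. The proof converts arbitrary cell probes into reads of the queried symbols, with no additional probe and $o(N)$ additional retained bits.

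We also find the second-order threshold for exact answers from a raw bit archive. With $R\ge1$ reads fixed, the set of all $k$-bit queries permits a saving of $\Theta(\log N)$ bits when $R<k<2^R$, and $\Theta(\log\log N)$ bits when $k\ge2^R$.

## 1 Introduction

A memory writer must act before the question arrives. Most questions concern only a few facts, and the reader can look some of them up. The writer must decide what to keep when the reader cannot afford to look up all of them.

Singh and Singh (2026) study this problem beside an unchanged archive. They solve it for pair queries with one bit read. For more reads, they obtain nearly matching bounds when every Boolean function of the record is a possible query. Two questions remain. The first is how much retention simple queries require when several reads are allowed. The second is whether a rewritten index would change the answer.

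Consider a graph whose future queries ask whether three given vertices form a triangle. Suppose that the reader has two probes. The writer can split the vertices into two equal classes and retain the adjacency bits inside each class. Every triple then has at most two unretained pairs, so half of the record suffices. A better scheme might retain parities or hashes, or replace the adjacency matrix by a larger index with wide cells. We prove that no scheme with a near-linear archive improves the fraction one half. This is an instance of a general law.

The paper makes four contributions. Locality, probe count and alphabet are constant in the first three.

- We simulate any reader of a near-linear archive by a decision tree on the queried symbols, for regular workloads with polynomially small overlap. The simulation preserves the probe count exactly.
- We deduce the optimal retention for these workloads on uniform records at every fixed positive average error. Independent compression of the symbols attains it up to $o(N)$ bits.
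- For any fixed set of queries on vertex tuples of a uniform hypergraph, we identify the exact-answer retention rate as one minus a Turán density. The converse also covers vanishing average error.
- For exact answers from a raw bit archive, we show that the order of the possible saving changes at locality exactly $2^R$. From locality $2^R+R-1$ onward, local queries have the same memory cells as all Boolean queries.

## 2 Related work

**Pre-query retention.** Singh and Singh (2026) prove that pairwise XOR and AND are as demanding as all Boolean queries under one bit read. They also show that raw caching is optimal for all Boolean queries under a condition on word width. Their multiple-read converse counts decision trees against arbitrary truth tables. It does not apply to a fixed family of local queries.

**Systematic structures and cell sampling.** Free information beside charged probes appears as help bits (Nisan et al., 1999) and as published bits (Pătraşcu and Viola, 2010). Gál and Miltersen (2007) prove trade-offs between redundancy and probes to raw data. Garg et al. (2026) give a general min-entropy method for such trade-offs, which it determines up to constant factors at best. Here the leading constant is the quantity of interest, and the archive may be rewritten.

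We use cell sampling (Siegel, 2004; Panigrahy et al., 2010; Larsen, 2012). The separation of frequently probed cells from well-spread cells also underlies the daisy decompositions of Dall'Agnol et al. (2020).

**Presampling and lifting.** Presampling replaces $B$ advice bits by $O(BR/\delta)$ fixed input coordinates, at additive error $\delta$ (Unruh, 2007; Coretti et al., 2018). The multiplicative loss prevents an exact rate when $B$ is proportional to $N$. Theorem 4 obtains $B+\delta N$ fixed coordinates for local workloads with small error.

Lifting theorems extract decision trees from protocols (Raz and McKenzie, 1999), and they are the closest antecedent for queries on tuples of individual bits. A query on $k$ graph vertices, however, can be communicated with $O(k)$ addresses. Our bounds reach $\binom k2$ probes.

**Conditioning and source coding.** Revealing a few random variables makes the remaining ones nearly independent in small groups (Montanari, 2008; Raghavendra and Tan, 2012). We use this entropy-increment idea. Our lists of likely addresses resemble the heavy-query learner of Barak and Mahmoody (2009). Permuter and Weissman (2011) characterize compression with costly side information under a symbolwise distortion. Our queries couple overlapping tuples, and our writer also designs the archive.

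### 2.1 Imported tools and new conclusions

| Result | Imported tool | Conclusion proved here |
|---|---|---|
| Lemma 3 | Cell sampling and entropy increments | Simulation of adaptive probes with no loss in their number |
| Theorem 1 | Channel simulation by rejection sampling (Harsha et al., 2010) | Optimality of coordinatewise caches |
| Theorems 4 and 5 | Supersaturation (Erdős and Simonovits, 1983) | Optimality of raw caching and the Turán law |
| Theorem 7 | Degree reduction (Smolensky, 1987), Hamming codes and tree counting | The locality threshold $2^R$ |

## 3 Model and resource conventions

Logarithms are binary, and $\operatorname{TV}$ denotes total variation distance. A record is $x\in\Sigma^N$, where $\Sigma$ is a finite alphabet.

A *scheme* writes a retained state $M(x)\in\{0,1\}^B$ and an archive $Y(x)$ with $s$ cells of $w$ bits. Both are arbitrary functions of $x$. The reader sees the query and $M(x)$, makes at most $R$ adaptive probes to the archive, and outputs a bit. Computation is free. Put
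$$\lambda=2+s/N+w+\log s .$$
A sequence of archives is *near-linear* if $\lambda=N^{o(1)}$. The *raw* archive is $Y(x)=x$, with one symbol per cell.

A *$K$-local workload*, for $K\ge2$, is a nonempty finite multiset $Q$ of queries. Query $q$ has an ordered set $E_q$ of $K$ distinct positions and a gate $f_q:\Sigma^K\to\{0,1\}$. Its answer is $f_q(x_{E_q})$. The workload is *regular* if every position belongs to the same number $\Delta$ of queries. It has *overlap* at most $\gamma$ if any two positions belong together to at most $\gamma\Delta$ queries. In particular, $\gamma\Delta\ge1$.

The *error* of a scheme is its failure probability for a uniform record $X$ and an independent uniform query. Random coins can be fixed without increasing this error, so our lower bounds also cover randomized schemes. An *exact* scheme is correct on every record and query.

For distributions $\mu_1,\dots,\mu_K$ on $\Sigma$, let $\Phi^q_r(\mu_1,\dots,\mu_K)$ be the least error of a depth-$r$ decision tree for $f_q$ under their product. Each node of the tree reads one whole symbol.

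## 4 Coordinatewise caches and average error

A *coordinatewise cache* passes each symbol $X_e$ through its own finite-output channel, independently, to obtain $W_e$. Its *rate* is $N^{-1}\sum_e I(X_e;W_e)$. Its reader sees $W_{E_q}$ and reads at most $R$ symbols of $X_{E_q}$. Its *error* is therefore
$$\mathbb E_{q,W}\,\Phi^q_R\big((\operatorname{Law}(X_e\mid W_e))_{e\in E_q}\big).$$
Let $\rho(\epsilon)$ be the infimum of the rates of caches with error at most $\epsilon$. This quantity does not involve an archive, a code or an address.

**Theorem 1 (Optimality of coordinatewise caches).** *Fix $K\ge2$, $R\ge0$, $\Sigma$ and $\delta>0$. There are constants $C$ and $N_0$ such that the following hold for every regular $K$-local workload and every $\epsilon\in[0,1]$.*

1. *Suppose that an $R$-probe scheme retains $B$ bits and has error at most $\epsilon$, and that the overlap is at most $\lambda^{-C}$. Then some coordinatewise cache has rate at most $B/N+\delta$ and error at most $\epsilon+\delta$.*
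2. *If $N\ge N_0$, some $R$-probe scheme with the raw archive retains at most $(\rho(\epsilon)+\delta)N$ bits and has error at most $\epsilon+\delta$.*

**Corollary 2 (Retention at positive error).** *Fix $K,R,\Sigma$ and $c,\epsilon>0$. For regular $K$-local workloads with overlap at most $N^{-c}$, the least retention with a near-linear archive and error at most $\epsilon$ is $(\rho(\epsilon)+o(1))N$. The raw archive attains this value.*

*If the workload applies a fixed set of gates to every ordered tuple of distinct positions, one common channel suffices. The limiting rate is then the infimum of $I(X_1;W_1)$ over single channels whose $K$ independent copies give error at most $\epsilon$.*

Both size conditions are needed in some form. Parities of disjoint $K$-sets can be retained with $N/K$ bits and no probes. An archive with one cell per query removes the need for retention.

The converse rests on the next lemma. It allows any distribution of the record and places no limit on the length of $M$.

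**Lemma 3 (Simulation).** *Fix $K\ge2$, $R\ge0$, $\Sigma$ and $\eta>0$. There is a constant $C$ with the following property. Let $\omega=(X,M,Y)$ have any distribution with finite support. Consider a regular $K$-local workload with overlap at most $\lambda^{-C}$, and a deterministic $R$-probe reader with error $\epsilon$ under $\omega$.*

*There is a finite-valued random variable $A$ with $I(A;\omega)\le\eta N$ such that $Z=(M,A)$ and $\mu_e=\operatorname{Law}(X_e\mid Z)$ satisfy*
$$\mathbb E_{q,Z}\operatorname{TV}\Big(\operatorname{Law}(X_{E_q}\mid Z),\ \bigotimes_{e\in E_q}\mu_e\Big)\le\eta, \tag{1}$$
$$\mathbb E_{q,Z}\,\Phi^q_R\big((\mu_e)_{e\in E_q}\big)\le\epsilon+\eta. \tag{2}$$

The proof assigns to each position a block containing the cells that its queries probe frequently. After suitable conditioning, the blocks of a typical query are nearly independent. They remain so after every probe, and each probe substantially changes the distribution of at most one block. Reading the corresponding symbol is then at least as useful as making the probe.

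Appendix A proves the lemma. Appendix B proves Theorem 1 and Corollary 2.

## 5 Exact answers and the Turán law

Now let $\Sigma=\{0,1\}$. A *raw cache* retains the bits outside a fixed set $G$ of positions. Call a query *blocked* by $G$ if some assignment to its retained positions leaves a function of decision-tree depth greater than $R$. Every other query can be answered exactly with $R$ raw reads.

**Theorem 4 (Reduction to raw caching).** *Fix $K\ge2$, $R\ge0$ and $\delta>0$. There are $C$ and $\epsilon_0>0$ with the following property. Suppose that a regular $K$-local workload on bits has overlap at most $\lambda^{-C}$ and an $R$-probe scheme with $B$ retained bits and error at most $\epsilon_0$. Then some raw cache retains at most $B+\delta N$ bits and blocks at most a $\delta$ fraction of the queries.*

For relational records, the exceptional queries can be removed. Fix integers $1\le u<k$. The record is a $u$-uniform hypergraph on $v$ vertices, so $N=\binom vu$. Let $\Gamma$ be a nonempty set of Boolean functions of a $u$-uniform hypergraph on $[k]$. A query selects a gate in $\Gamma$ and an ordered tuple of $k$ distinct vertices. It applies the gate to the induced hypergraph.

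Let $\mathcal F=\mathcal F(\Gamma,R)$ contain every hypergraph $F$ on $[k]$ with the following property. Some gate in $\Gamma$ still has depth greater than $R$ after some assignment to the positions outside $F$.

Write $\operatorname{ex}(v,\mathcal F)$ for the largest number of edges in a hypergraph on $v$ vertices with no copy of a member of $\mathcal F$. The *Turán density* is $\pi(\mathcal F)=\lim_v \operatorname{ex}(v,\mathcal F)/\binom vu$. It equals one when $\mathcal F$ is empty.

**Theorem 5 (Turán law).** *Fix $u,k,\Gamma$ and $R$, and let $v\to\infty$. A raw cache with $N-\operatorname{ex}(v,\mathcal F)$ bits answers every query exactly with $R$ raw bit reads. Every $R$-probe scheme with a near-linear archive and error $o(1)$ retains*
$$B\ge(1-\pi(\mathcal F)-o(1))N$$
*bits. Hence the optimal retention rate for exact answers is $1-\pi(\mathcal F)$.*

**Corollary 6 (Possible rates).** *In Theorem 5, the rate is zero if every gate has depth at most $R$. Otherwise the following hold.*

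1. *For $u=1$, the rate is one.*
2. *For $u=2$, the rate is $1/(\chi-1)$, where $\chi$ is the least chromatic number of a member of $\mathcal F$.*

*Moreover, for $u\ge2$ and every nonempty finite family $\mathcal H$ of $u$-uniform hypergraphs with at least one edge each, some choice of $k,\Gamma,R$ has rate $1-\pi(\mathcal H)$.*

The first part is a zero–one law for queries on tuples of bits. Saving even one read on any fixed gate requires almost the whole record.

For the query "do these four vertices form a clique?", the family $\mathcal F$ consists of the four-vertex graphs with more than $R$ edges. The second part gives these rates.

| Probes | 0–3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Retained fraction | $1$ | $1/2$ | $1/3$ | $0$ |

Ternary relations behave differently. Their rates can be irrational, because finite families can have irrational Turán densities (Pikhurko, 2014). The query "are all four triples on these four vertices present?" has three-probe rate $1-\pi(K_4^{(3)})$. Turán's tetrahedron conjecture is equivalent to this rate being $4/9$.

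Appendix C proves the results of this section.

## 6 Locality thresholds for raw bit archives

The zero–one law leaves a saving of $o(N)$ bits undetermined. We now find its order for the complete $k$-local workload on a raw bit archive.

Let $B_k(N,R)$ be the least retention that answers every Boolean function of every $k$ coordinates exactly. Let $B_{\rm all}(N,R)$ be the optimum for all Boolean queries. Singh and Singh (2026, Theorem 3) prove that
$$N-B_{\rm all}(N,R)=R+\log\log N+O(1)\qquad(1\le R\le N/2).$$
A *memory cell* is the set of records that share one retained state. Put $C_{N,R}=2^R+(2^R-1)\log N$.

**Theorem 7 (Locality thresholds).** *Let $R\ge1$ and $1\le k\le N$.*

1. *If $k\le R$, then $B_k(N,R)=0$.*
2. *If $R<k<2^R$, then*
$$\lfloor\log(N+1)\rfloor\le N-B_k(N,R)\le\log\sum_{i\le R}\binom Ni .$$
3. *If $k\ge2^R$, then*
$$N-B_{\rm all}(N,R)\le N-B_k(N,R)\le R\log(1+C_{N,R}).$$
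4. *If $k\ge2^R+R-1$, a memory cell supports all $k$-local queries if and only if it supports all Boolean queries. Thus $B_k(N,R)=B_{\rm all}(N,R)$.*

For fixed $R$, the saving falls from $\Theta(\log N)$ to $\Theta(\log\log N)$ exactly at $k=2^R$. The middle range is empty when $R=1$. In that case the last part is the equivalence between pair gates and all queries proved by Singh and Singh. Appendix D proves the theorem.

## 7 Limitations

Sections 4 and 5 hold the locality, probe count and alphabet fixed. Their constants grow rapidly with the required accuracy, so the results do not predict costs at small record lengths. They give no superlogarithmic probe bound and do not cover archives of arbitrary polynomial size.

The average-error formula assumes uniform records, and its attaining writer is not efficient. The reduction to raw caching concerns binary records. For larger alphabets we prove only the reduction to coordinatewise caches. Theorem 7 needs the raw archive and leaves a factor of about $R$ between the bounds in parts 2 and 3. We report no experiments.

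## 8 Conclusion

For regular local workloads with polynomially small overlap, joint coding and near-linear indexes do not reduce the leading term of the retained state. At positive error, the writer can treat each symbol separately. For exact queries on graphs and hypergraphs, it can keep raw bits, and choosing those bits is a Turán problem.

## References

- Barak, B., and Mahmoody, M. (2009). Merkle puzzles are optimal. *CRYPTO*.
- Coretti, S., Dodis, Y., Guo, S., and Steinberger, J. (2018). Random oracles and non-uniformity. *EUROCRYPT*.
- Dall'Agnol, M., Gur, T., and Lachish, O. (2020). A structural theorem for local algorithms with applications to coding, testing, and privacy. arXiv:2010.04985.
- Erdős, P., and Simonovits, M. (1966). A limit theorem in graph theory. *Studia Sci. Math. Hungar.* 1.
- Erdős, P., and Simonovits, M. (1983). Supersaturated graphs and hypergraphs. *Combinatorica* 3.
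- Erdős, P., and Stone, A. H. (1946). On the structure of linear graphs. *Bull. Amer. Math. Soc.* 52.
- Gál, A., and Miltersen, P. B. (2007). The cell probe complexity of succinct data structures. *Theoret. Comput. Sci.* 379.
- Garg, S., He, S., Li, Y., Papakonstantinou, P. A., and Yang, X. (2026). Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024.
- Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56.
- Larsen, K. G. (2012). Higher cell probe lower bounds for evaluating polynomials. *FOCS*.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19.
- Nisan, N., Rudich, S., and Saks, M. (1999). Products and help bits in decision trees. *SIAM J. Comput.* 28.
- Panigrahy, R., Talwar, K., and Wieder, U. (2010). Lower bounds on near neighbor search via metric expansion. *FOCS*.
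- Pătraşcu, M., and Viola, E. (2010). Cell-probe lower bounds for succinct partial sums. *SODA*.
- Permuter, H. H., and Weissman, T. (2011). Source coding with a side information "vending machine". *IEEE Trans. Inf. Theory* 57.
- Pikhurko, O. (2014). On possible Turán densities. *Israel J. Math.* 201.
- Raghavendra, P., and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Raz, R., and McKenzie, P. (1999). Separation of the monotone NC hierarchy. *Combinatorica* 19.
- Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.* 33.
- Singh, P., and Singh, P. (2026). Pre-query retention with bounded bit and word retrieval. arXiv:2610.25098.
- Smolensky, R. (1987). Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*.
- Unruh, D. (2007). Random oracles and auxiliary input. *CRYPTO*.

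## Appendix A. Proof of the simulation lemma

Constants in $O(\cdot)$ depend only on $K$, $R$ and $|\Sigma|$. We take $\eta$ sufficiently small in terms of these constants. We prove (1) and (2) with $O(\eta)$ in place of $\eta$, which suffices after rescaling.

Repeat probes if necessary so that every run makes exactly $R$ probes. Let $Q_e$ be the queries containing position $e$. By regularity, choosing $e$ uniformly and then $q\in Q_e$ uniformly is equivalent to choosing $q$ uniformly and then $e\in E_q$ uniformly. Put
$$\ell=K-1+R,\qquad D=7(K+R)+13 .$$

### A.1 Blocks

For an outcome $\omega$, let $\varphi_e(a)$ be the fraction of queries in $Q_e$ that probe address $a$. Then $\sum_a\varphi_e(a)\le R$.

Define $\tau_0=1$ and $\tau_{j+1}=(\eta\tau_j/\lambda)^D$. For $0\le j<\lceil1/\eta\rceil$, consider the event that $q$ probes an address $a$ with $\tau_{j+1}\le\varphi_e(a)<\tau_j$. Each triple $(\omega,e,q)$ lies in at most $R$ of these events. Fix $j$ whose event has probability at most $R\eta$. Call $q$ *good* for $(\omega,e)$ when that event does not occur.

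Set
$$\tau=\tau_j,\qquad L=\frac{\lambda}{\eta\tau}.$$
Then $\tau_{j+1}=L^{-D}$ and $L\ge\max\{\lambda,1/\eta\}$. Since $\lambda\ge2$, a sufficiently large constant $C$ ensures that the overlap satisfies $\gamma\le L^{-D}$.

The *block* $T_e$ consists of $X_e$ and all pairs $(a,Y_a)$ with $\varphi_e(a)\ge\tau$. We say that the block *stores* these pairs and their addresses. It stores at most $R/\tau\le L$ pairs. A pair or a blank entry takes at most $2^\lambda$ values, so
$$H(T_e)\le\log|\Sigma|+R\lambda/\tau\le L .$$

### A.2 The conditioning variable

Start with $Z_0=M$. We construct $Z_{i+1}$ by adding two objects to $Z_i$.

**The shared table.** Let $\Lambda_e$ be the set of addresses $a$ for which some set $S$ of at most $R$ pairs stored in $T_e$ satisfies
$$\Pr[T_e\text{ stores }a\mid Z_i,\ T_e\text{ stores }S]\ge\eta^2 .$$
The conditional probability is evaluated with $S$ and $a$ held fixed. Thus $\Lambda_e$ is a function of $(\omega,Z_i)$. There are at most $(L+1)^R$ choices of $S$, and each contributes at most $L/\eta^2$ addresses. Hence
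$$|\Lambda_e|\le b:=L^{2R+3}.$$

An address is *shared* if it lies in more than $bL^6$ of the sets $\Lambda_e$. There are at most $N/L^6$ shared addresses. The shared table lists them with their contents. Its entropy is at most $\lambda N/L^6\le N/L^5$.

**The sample.** Create $R$ dummy items for each query. Mark every address, position and dummy item independently with probability $p=L^{-7}$, using fresh coins. The sample consists of the marks, the contents of marked addresses, and the blocks of marked positions. Given the marks, its entropy is at most
$$p(sw+LN)\le p(\lambda^2+L)N\le2N/L^5 .$$

Perform $J=\lceil L^3\rceil$ rounds. The chain rule gives $\sum_{i<J}I(T_e;Z_{i+1}\mid Z_i)\le L$ for every $e$. Fix a round $i$ with
$$\mathbb E_e\,I(T_e;Z_{i+1}\mid Z_i)\le L^{-2}\le\eta^2 .$$
Put $Z=Z_i$ and $Z^+=Z_{i+1}$. From now on, the sets $\Lambda_e$, the shared table and the marks are those added in this round.

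Let $A$ consist of the additions made in earlier rounds, so that $Z=(M,A)$. All marks are independent of $\omega$. Therefore
$$I(A;\omega)\le 3JN/L^5\le6N/L^2\le\eta N .$$

Draw $T'_e$ from $\operatorname{Law}(T_e\mid Z)$, independently of all other variables given $Z$. Pinsker's inequality and Jensen's inequality give
$$\mathbb E_e\operatorname{TV}\big((Z^+,T_e),(Z^+,T'_e)\big)\le\eta. \tag{3}$$

### A.3 Replacing one block

We define a run of query $q$ with arbitrary values for its $K$ blocks. A probe to a shared address is answered from the shared table. Any other probe is put to all $K$ blocks. Each block replies with its stored content or with "absent". The reader receives the first stored content. If all blocks reply "absent", the reader receives $Y_a$, and we call $a$ an *outside* address.

The *transcript* records which probes were shared, all replies of the blocks, and all values received. Let $\Pi_t$ be its first $t$ steps. With the true blocks, this is the actual run of the reader.

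A *view* consists of $Z,e,q$, the $K$ blocks and $\Pi_R$. The *real view* uses the true blocks. The *hybrid view* replaces $T_e$ by $T'_e$ and reruns the query.

**Claim A.** *The real and hybrid views have total variation distance at most $(R+2)\eta$.*

*Proof.* Fix $e$ and a value $\beta$ for its block. For $q\in Q_e$, form a set $U_q(\beta)$ of exactly $\ell$ items. It contains the other $K-1$ positions of $q$, the outside addresses of the run, and as many of the first dummy items of $q$ as are needed. Call $q$ *resolved* if all these items are marked.

The pair $(Z^+,\beta)$ determines whether $q$ is resolved, and determines its view if it is. Indeed, one can perform the run and stop when an unmarked item is needed. For a set $\mathcal E$ of views, define
$$G(Z^+,\beta)=\frac1{p^\ell\Delta}\sum_{q\in Q_e}\mathbf 1[q\text{ is resolved and its view lies in }\mathcal E].$$
The marks are independent of $(\omega,Z,T'_e)$. Thus $\mathbb E\,G(Z^+,T'_e)$ is the hybrid probability of $\mathcal E$ given $e$.

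Now take $\beta=T_e$, and let $G_0$ be the same sum restricted to good queries. Condition on $(\omega,Z)$. Every item lies in at most $L^{-D}\Delta$ of the sets $U_q(T_e)$ for good $q$:

- An outside address is not stored in $T_e$, so its frequency is below $\tau$. Goodness makes the frequency smaller than $L^{-D}$.
- Another position occurs in at most $\gamma\Delta$ sets.
- A dummy item occurs at most once, and $1\le\gamma\Delta$.

Each such set therefore intersects at most $\ell L^{-D}\Delta$ of them, including itself. Disjoint sets are marked independently, and every covariance is at most $p^\ell$. Hence
$$\operatorname{Var}(G_0\mid\omega,Z)\le\ell L^{-D}p^{-\ell}\le\eta^2 .$$
The conditional mean of $G_0$ is at most one. It follows that $\mathbb E\min\{G_0,1\}\ge\mathbb E\,G_0-\eta$.

Average over $e$ and apply (3) to the bounded function $\min\{G,1\}$. This gives
$$\Pr_{\rm hybrid}[\mathcal E]\ge\mathbb E\min\{G(Z^+,T_e),1\}-\eta\ge\mathbb E\,G_0-2\eta\ge\Pr_{\rm real}[\mathcal E]-(R+2)\eta .$$
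The set $\mathcal E$ was arbitrary. ∎

In particular, the distance is $O(\eta)$ when the replaced block is the $i$th block of a uniform query, for any fixed $i\le K$.

### A.4 Product structure after every probe

Let $\mathcal C_{e,t}$ be the set of block values consistent with the replies of block $e$ in $\Pi_t$. Let $\nu_{e,t}$ be $\operatorname{Law}(T_e\mid Z)$ conditioned on this set. Both are determined by $(Z,q,\Pi_t)$.

**Claim B.** *For every $0\le t\le R$,*
$$\mathbb E\operatorname{TV}\Big(\operatorname{Law}\big((T_e)_{e\in E_q}\mid Z,q,\Pi_t\big),\ \bigotimes_{e\in E_q}\nu_{e,t}\Big)=O(\eta).$$

*Proof.* Consider the hybrid that replaces the $i$th block, at position $e$. A specified transcript prefix occurs exactly when $T'_e\in\mathcal C_{e,t}$ and a condition on $(\omega,Z,q)$ holds. Given $Z$, the block $T'_e$ is independent of $(\omega,q)$. Its law given $Z,q,\Pi_t$ and the other blocks is therefore exactly $\nu_{e,t}$.

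Thus resampling the $i$th block from $\nu_{e,t}$ preserves the hybrid joint law of $Z,q,\Pi_t$ and the blocks. By Claim A, it changes the real joint law by $O(\eta)$. Resampling all $K$ blocks in turn changes the real law by $O(\eta)$, by the triangle inequality and contraction of total variation. The resulting conditional law is the stated product. ∎

The case $t=0$ proves (1).

### A.5 Each probe concerns at most one block

Fix $t<R$. The next address $a$ is determined by $(Z,q,\Pi_t)$. Call $e\in E_q$ *active* if a block drawn from $\nu_{e,t}$ stores $a$ with probability at least $\eta$.

**Claim C.** *With probability $1-O(\eta)$, either $a$ is shared or at most one position is active.*

*Proof.* Let $S_e$ be the set of pairs that block $e$ has supplied in $\Pi_t$. Define
$$\kappa_e=\Pr[T_e\in\mathcal C_{e,t}\mid Z,\ T_e\text{ stores }S_e],$$
with $\mathcal C_{e,t}$ and $S_e$ held fixed.

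We first bound the probability that $\kappa_e<\eta$ in the hybrid for $e$. Fix $(\omega,Z,q)$. The transcript prefix is then a function of $T'_e$. A reachable prefix has probability
$$\kappa_e\Pr[T'_e\text{ stores }S_e\mid Z].$$
Group the reachable prefixes by the set of steps at which block $e$ supplies a content. There are at most $2^R$ groups. Two prefixes in one group first differ when this block supplies different contents for the same address. Their events "$T'_e$ stores $S_e$" are therefore disjoint.

The prefixes with $\kappa_e<\eta$ thus have total hybrid probability at most $2^R\eta$. By Claim A, all positions of $q$ have $\kappa_e\ge\eta$ with real probability $1-O(\eta)$.

If $e$ is active and $\kappa_e\ge\eta$, then
$$\Pr[T_e\text{ stores }a\mid Z,\ T_e\text{ stores }S_e]\ge\eta^2 .$$
The true block stores $S_e$, and $|S_e|\le R$. Hence $a\in\Lambda_e$.

Finally, fix $(\omega,Z)$ and $e$. At most $b^2L^6$ other positions $e'$ have an unshared address in $\Lambda_e\cap\Lambda_{e'}$. The fraction of $Q_e$ containing such a position is at most
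$$b^2L^6\gamma\le L^{4R+12-D}\le\eta .$$
So a uniform query contains such a pair $e,e'$ with probability at most $K\eta$. ∎

### A.6 The decision-tree potential

The function $\Phi^q_r$ is a minimum of multilinear functions with values in $[0,1]$. It is concave in each argument and 1-Lipschitz in each argument for total variation.

Let $\mu_{e,t}$ be the distribution of the symbol in a block drawn from $\nu_{e,t}$. Write $\boldsymbol\mu_t=(\mu_{e,t})_{e\in E_q}$. We show that, for $t<R$,
$$\mathbb E\,\Phi^q_{R-t}(\boldsymbol\mu_t)\le\mathbb E\,\Phi^q_{R-t-1}(\boldsymbol\mu_{t+1})+O(\eta). \tag{4}$$

Let $e^*$ be the first active position, or the first position of $q$ if none is active. Consider $e\ne e^*$. If $a$ is shared, then $\nu_{e,t+1}=\nu_{e,t}$. Otherwise, Claim C shows that $e$ is inactive, apart from an event of probability $O(\eta)$. By Claim B, the probability that $e$ is inactive and $T_e$ stores $a$ is $O(\eta)$.

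In the remaining case, $\nu_{e,t+1}$ conditions $\nu_{e,t}$ on an event of probability greater than $1-\eta$. Consequently,
$$\mathbb E\sum_{e\ne e^*}\operatorname{TV}(\mu_{e,t+1},\mu_{e,t})=O(\eta).$$

For $\sigma\in\Sigma$, let $\psi(\sigma)$ be the value of $\Phi^q_{R-t-1}$ with the point mass at $\sigma$ in position $e^*$ and $\mu_{e,t}$ elsewhere. Both $e^*$ and $\psi$ are determined by $(Z,q,\Pi_t)$. We obtain
$$
\begin{aligned}
\mathbb E\,\Phi^q_{R-t-1}(\boldsymbol\mu_{t+1})
&\ge\mathbb E\sum_\sigma\mu_{e^*,t+1}(\sigma)\psi(\sigma)-O(\eta)\\
&\ge\mathbb E\,\psi(X_{e^*})-O(\eta)\\
&\ge\mathbb E\sum_\sigma\mu_{e^*,t}(\sigma)\psi(\sigma)-O(\eta)\\
&\ge\mathbb E\,\Phi^q_{R-t}(\boldsymbol\mu_t)-O(\eta).
\end{aligned}
$$
The first line uses the Lipschitz bound and concavity. The next two use Claim B at times $t+1$ and $t$. The last holds because a tree may read $e^*$ first and then continue optimally. This proves (4).

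The reader's answer is determined by $(Z,q,\Pi_R)$. Claim B therefore gives $\mathbb E\,\Phi^q_0(\boldsymbol\mu_R)\le\epsilon+O(\eta)$. Summing (4) and using $\mu_{e,0}=\mu_e$ proves (2). ∎

## Appendix B. Proof of the average-error results

### B.1 The converse in Theorem 1

Apply Lemma 3 with a small parameter $\eta$ to obtain $A$ and $Z=(M,A)$. Fix a finite $\eta$-net $\mathcal W$ of the distributions on $\Sigma$, in total variation. Let $W_e$ be a nearest point of $\mathcal W$ to $\mu_e$.

For each query and each tuple in $\mathcal W^K$, fix an optimal depth-$R$ tree under the corresponding product distribution. These trees define a reader that sees $W_{E_q}$ and reads $X_{E_q}$. By (1), (2) and the Lipschitz bound, its error is at most $\epsilon+(2K+2)\eta$. Whether it errs depends only on $q$ and the variables $V_e=(X_e,W_e)$ for $e\in E_q$.

The variables $V_e$ may be dependent. Apply Lemma 3 again to the record $V$, with $R=0$, constant state, a constant one-bit archive, and a parameter $\eta'\le\eta^2$. We use only conclusion (1). It gives a variable $U$ with $I(U;V)\le\eta'N$. Generate $U$ from $V$ using fresh randomness. Then
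$$I(X;U)\le\eta'N,\qquad I(X;A,U)\le2\eta N .$$

For a value $\zeta$ of $U$, let $P_{e,\zeta}=\operatorname{Law}(V_e\mid U=\zeta)$. Consider three nonnegative functions of $\zeta$.

- The reader's error under the product of the $P_{e,\zeta}$ has mean at most $\epsilon+O(\eta)$.
- The deficiency $N\log|\Sigma|-H(X\mid A,U=\zeta)$ has mean at most $2\eta N$.
- The average over $e$ of the distance of $\operatorname{Law}(X_e\mid U=\zeta)$ from uniform has mean at most $\sqrt{\eta'}$. This follows from Pinsker's inequality and $\sum_eI(X_e;U)\le I(X;U)$.

By Markov's inequality, outside a set of probability $2\sqrt\eta$ the deficiency is at most $2\sqrt\eta N$ and the average distance is at most $(\eta')^{1/4}$. Fix $\zeta$ outside that set whose product error is at most $\epsilon+O(\sqrt\eta)$.

Every $W_e$ is a function of $(M,A)$, and $M$ has $B$ bits. Hence
$$\sum_eH(X_e\mid W_e,U=\zeta)\ge H(X\mid M,A,U=\zeta)\ge N\log|\Sigma|-2\sqrt\eta N-B .$$
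It follows that $\sum_eI(X_e;W_e\mid U=\zeta)\le B+2\sqrt\eta N$.

At position $e$, use the channel from $X_e$ to $W_e$ defined by $P_{e,\zeta}$. Define it arbitrarily on symbols of probability zero. Replacing the input law by the uniform law changes the joint distribution by average distance at most $(\eta')^{1/4}$. By regularity, the error changes by at most $K(\eta')^{1/4}$.

Mutual information is bounded and uniformly continuous on the distributions over the fixed set $\Sigma\times\mathcal W$. For sufficiently small $\eta'$, the rate therefore changes by at most $\eta$. The resulting cache has rate at most $B/N+O(\sqrt\eta)$ and error at most $\epsilon+O(\sqrt\eta)$. Choose $\eta$ in terms of $\delta$, and take the larger of the two constants $C$. ∎

### B.2 The construction in Theorem 1

Choose a cache with error at most $\epsilon$ and total information $I\le(\rho(\epsilon)+\delta/4)N$. Its information density is
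$$\iota(X,W)=\sum_e\log\big(|\Sigma|\,P(X_e\mid W_e)\big).$$
The terms are independent, their means sum to $I$, and their variances are bounded in terms of $|\Sigma|$. Put $I^+=I+\delta N/4$. Chebyshev's inequality gives $\Pr[\iota>I^+]=O(1/N)$, with a constant depending on $\delta$ and $|\Sigma|$.

Let $B=\lceil I+\delta N/2\rceil$. Publicly draw $2^B$ independent samples from the law of $W$. On record $x$, the writer accepts a sample $\beta$ with probability $2^{\iota(x,\beta)-I^+}$ if $\iota(x,\beta)\le I^+$, and rejects it otherwise. It retains the index of the first accepted sample, or an arbitrary index if there is none.

Let $g(x)=\Pr[\iota\le I^+\mid X=x]$. Each sample is accepted with probability $2^{-I^+}g(x)$. An accepted sample has the law of $W$ given $X=x$ and $\iota\le I^+$. When $g(x)\ge1/2$, all samples are rejected with probability at most $\exp(-2^{\delta N/4-1})$.

Since $\mathbb E[1-g(X)]=O(1/N)$, the record and the selected sample are within distance $O(1/N)$ of $(X,W)$. Run the cache's reader on the raw archive, and fix all coins by averaging. For large $N$, both required bounds hold. ∎

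### B.3 Proof of Corollary 2

Modify any cache by also revealing each symbol independently with probability $\theta$. The rate increases by at most $\theta\log|\Sigma|$. All symbols of a query are revealed with probability $\theta^K$, so the error is multiplied by at most $1-\theta^K$.

For fixed $\epsilon,\theta>0$ and sufficiently small $\delta$, this gives
$$\rho(\epsilon-\delta)\le\rho(\epsilon+\delta)+\theta\log|\Sigma|,$$
uniformly over workloads. For every constant $C$, the condition $N^{-c}\le\lambda^{-C}$ holds eventually. Apply part 1 of Theorem 1 at error $\epsilon$ and part 2 at error $\epsilon-\delta$. Letting $\delta$ and $\theta$ tend to zero proves the first statement.

For the second, take any cache and define a common channel as follows. It chooses a uniform position, applies that position's channel, and outputs both the position and the result. Its mutual information equals the rate of the cache. In $K$ independent uses, the chosen positions are distinct except with probability at most $K^2/N$. Its error is therefore larger by at most $K^2/N$. The revelation argument also applies to common channels and removes this additional error at cost $o(1)$. ∎

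## Appendix C. Proofs for raw caching and the Turán law

### C.1 Proof of Theorem 4

Let $h$ be binary entropy, and choose $0<\theta\le1/2$ with $h(\theta)\le\delta/2$. Take $\epsilon_0=\delta\theta^K/2$, assuming $\delta\le1$ without loss of generality. Theorem 1 gives a cache with rate at most $B/N+\delta/2$ and error at most $\delta\theta^K$.

Let $\alpha_e$ be the least error in guessing $X_e$ from $W_e$, and put $G=\{e:\alpha_e>\theta\}$. Fano's inequality gives $I(X_e;W_e)\ge1-h(\theta)$ outside $G$. Hence
$$N-|G|\le B+\delta N/2+h(\theta)N\le B+\delta N .$$

The two output distributions of channel $e$ have common mass
$$\sum_\beta\min\{P(\beta\mid0),P(\beta\mid1)\}=2\alpha_e .$$
We can therefore generate this channel with an erasure event of probability $2\alpha_e$, independent of $X_e$. On that event, the output is drawn from a distribution that does not depend on $X_e$.

Suppose that $q$ is blocked and has $j$ positions in $G$. With probability at least $(2\theta)^j2^{-(K-j)}$, those positions are all erased and the other positions take an assignment that witnesses blocking. Conditioned on this event and on $W_{E_q}$, the $j$ erased bits are uniform.

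The restricted gate has depth greater than $R$, so the reader errs on at least one of their $2^j$ assignments. Its error on $q$ is thus at least $\theta^j2^{-(K-j)}\ge\theta^K$. The blocked fraction is at most $\delta$. ∎

### C.2 Proof of Theorem 5

Fixing variables cannot increase decision-tree depth. The family $\mathcal F$ is therefore closed under adding edges. Regard the set $G$ of unretained positions as a hypergraph. Some query on a tuple is blocked exactly when that tuple induces a member of $\mathcal F$ in $G$. An extremal $\mathcal F$-free hypergraph gives the upper bound.

The workload is regular with $K=\binom ku\ge2$. Two distinct positions differ in a vertex. A random tuple containing the first position contains any specified further vertex with probability $(k-u)/(v-u)$. Thus the overlap is $O(N^{-1/u})$, and it is eventually below $\lambda^{-C}$ for every constant $C$.

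We recall the supersaturation argument. Write $\pi=\pi(\mathcal F)$, and fix $\xi>0$. Choose $m\ge k$ with $\operatorname{ex}(m,\mathcal F)<(\pi+\xi/2)\binom mu$. If $v\ge m$ and $G$ has density at least $\pi+\xi$, then at least a $\xi/2$ fraction of its $m$-vertex subsets have density at least $\pi+\xi/2$.

Each such subset contains a tuple that induces a member of $\mathcal F$. These tuples consequently form at least a fraction $c=\xi/(2m^k)$ of all tuples. So $G$ blocks at least a fraction $c/|\Gamma|$ of the queries.

Suppose that $B\le(1-\pi-2\xi)N$ for infinitely many $v$. Apply Theorem 4 with $\delta<\min\{\xi,c/|\Gamma|\}$. For large $v$, it gives a hypergraph $G$ of density at least $\pi+\xi$ that blocks at most a $\delta$ fraction of the queries. This is a contradiction. ∎

### C.3 Proof of Corollary 6

The family $\mathcal F$ is empty exactly when every gate has depth at most $R$. Otherwise it contains the complete hypergraph on $[k]$, and each member has at least one edge.

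For $u=1$, this gives $\operatorname{ex}(v,\mathcal F)<k$. For $u=2$, the Erdős–Stone–Simonovits theorem states that $\pi(\mathcal F)=1-1/(\chi-1)$, where $\chi$ is the least chromatic number in the family (Erdős and Stone, 1946; Erdős and Simonovits, 1966).

Given $\mathcal H$, add vertex-disjoint edges to its members until all have the same number $m$ of edges. Add isolated vertices until all have the same number $k>u$ of vertices. The Turán density is unchanged. Indeed, a large hypergraph of density bounded above $\pi(\mathcal H)$ by a positive margin contains a member of $\mathcal H$ and a large matching disjoint from it.

For each enlarged member, let $\Gamma$ contain the conjunction of its edges. Take $R=m-1$. A restriction of this conjunction has depth greater than $R$ exactly when all $m$ edges remain free. Thus $\mathcal F$ consists of the hypergraphs on $[k]$ containing an enlarged member, and $\pi(\mathcal F)=\pi(\mathcal H)$. ∎

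## Appendix D. Proof of the locality thresholds

Part 1 follows by reading the queried coordinates. For the other parts, let $S$ be a nonempty memory cell supporting all $k$-local queries, with $k>R$. Let $\mathcal T$ be the set of functions on $S$ computed by depth-$R$ trees. All polynomials below are over $\mathbb F_2$. A bound $|S|\le a$ for every cell implies $N-B\le\log a$.

**Upper bound on the saving in part 2.** Every product of $R+1$ coordinates belongs to $\mathcal T$. It therefore agrees on $S$ with a polynomial of degree at most $R$. Repeated substitution reduces every monomial to degree at most $R$. Hence every function on $S$ has such a representation, and
$$|S|\le\sum_{i\le R}\binom Ni .$$

**Construction in part 2.** Put $a=\lfloor\log(N+1)\rfloor$ and $m=2^a-1$. The vectors $y_j=1^j0^{m-j}$, for $1\le j\le m$, form a basis of $\mathbb F_2^m$. Choose a linear map to $\mathbb F_2^a$ that sends them to the $m$ distinct nonzero vectors. Set $y_0=0$.

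Every vector in $\mathbb F_2^m$ then has a unique expression $c+y_j$, with $c$ in the kernel and $0\le j\le m$. The writer applies this decomposition to the first $m$ bits. It retains $c$ and the remaining $N-m$ bits, for a total of $N-a$ bits.

Reading coordinate $i\le m$ now reveals whether $j\ge i$. The coordinates of a query divide the possible values of $j$ into at most $k+1\le2^R$ intervals. Binary search identifies the interval with $R$ reads. This determines every queried bit.

**Part 3.** The lower bound on the saving holds because local queries are Boolean queries. A depth-$R$ tree mentions at most $2^R-1$ coordinates. Since $k\ge2^R$, the set $\mathcal T$ is closed under adding a coordinate. It thus contains the linear span of the coordinate functions on $S$.

Counting addresses and leaf labels gives $|\mathcal T|\le2^{C_{N,R}}$. The span therefore has dimension $d\le C_{N,R}$. Choose $d$ coordinates forming a basis. By the degree reduction above, every function on $S$ is a polynomial of degree at most $R$ in these coordinates. Consequently,
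$$|S|\le(1+d)^R\le(1+C_{N,R})^R .$$

**Part 4.** Since $k\ge2^R$, the set $\mathcal T$ is also closed under conjunction with a literal. It contains the indicator of every point of $S$. In a tree for that indicator, the path followed by the point isolates it within $S$. Each point indicator is therefore a conjunction of at most $R$ literals on $S$.

Adding this indicator to a function in $\mathcal T$ gives a function of at most $2^R-1+R\le k$ coordinates. The sum again belongs to $\mathcal T$. Starting from zero and changing one point at a time produces every Boolean function on $S$. The reverse implication is immediate. ∎
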